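\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\title[On a short proof of rapid stabilization]{On a short proof of rapid stabilization\\ by Komornik's feedback law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93D15; Secondary 93C05, 47D06, 93C20}
\keywords{stabilization by feedback, weighted Gramian, unbounded control operator}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\om}{\omega}
\newcommand{\Tom}{T_{\omega}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\Do}{\mathcal{D}}
\newcommand{\Cont}{\mathcal{L}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
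\newtheorem*{rks}{Remarks}
\newtheorem*{ex}{Example}

\begin{document}

\begin{abstract}
We consider Komornik's feedback for an exactly controllable, time-reversible linear system with an admissible control operator. We give a short proof of Vest's theorem that the closed-loop operator generates a group. The weighted Gramian is written as an average over the time horizon and used as the scalar product; one differentiation then gives the generator, directly on its whole domain. Vest's results on this domain and on the decay of the solutions follow in a few lines. His refined decay estimate, which involves a growth exponent $\gamma$ and the prescribed rate $\om$, is recovered as stated for $\gamma\le0$ and for $\gamma\ge\om$. For $0<\gamma<\om$ we show that it can fail, and we prove a corrected version.
\end{abstract}

\maketitle

\section{Introduction}

Consider the control system
\begin{equation}\label{openloop}
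\begin{cases}
x'(t)=Ax(t)+Bu(t),\quad t\ge 0,\\
x(0)=x_0,
\end{cases}
\end{equation}
in which $A$ generates a group on a Hilbert space and $B$ is admissible but possibly unbounded. Assuming exact controllability, one looks for a feedback $u=Fx$ under which the solutions decay at a prescribed rate $\om$.

Feedbacks built from the inverse of a Gramian go back to Lukes \cite{Lukes} and Kleinman \cite{Kleinman} in finite dimension, and to Slemrod \cite{Slemrod} for bounded control operators. V.~Komornik \cite{K97} reached the unbounded case by modifying the weight in Slemrod's Gramian. The well-posedness of his closed-loop system was established by A.~Vest, first through variation of constants formulas \cite{V1}, then by a shorter argument \cite[Theorem 3.1]{V2}, which is the simplest one that we know of. Among later developments, Ma, Wang and Yu \cite{MWY} adapted the method of \cite{V1} to systems that are only stabilizable, and Nguyen \cite{Nguyen} studied dynamic feedbacks and nonlinear systems, starting from an operator equation of Riccati type.

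The argument of \cite{V2} has three stages. The first one, carried out in \cite[Section 2.2]{V1}, is an algebraic Riccati equation. It is obtained by differentiating the observation of a solution with data in $\Do((A^*)^2)$, introducing the square root of an auxiliary operator, and passing to $\Do(A^*)$ by density in the graph norm. Next, a group is constructed on the dual space and conjugated by the Gramian. Lastly, its generator is compared with the closed-loop operator by means of the Riccati equation.

Our aim is to replace these stages by a single computation. We take the Gramian as the scalar product and write it as an average of integrals over intervals $(0,\tau)$. The damped adjoint group merely translates these intervals, so that only their endpoints have to be differentiated. This gives, in section \ref{WP}, the closed-loop operator in the form
\begin{equation*}
A_U=-A^*-2\om I-R,
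\end{equation*}
with an explicit, bounded, nonnegative operator $R$. No data smoother than $\Do(A^*)$, no approximation in the graph norm and no square root are needed. In the same section, one criterion replaces both the resolvent computation and the backward control problem used in \cite{V2} to compare $\Do(A_U)$ with $\Do(A)$.

In section \ref{Decay}, the rate $\om$ is read from the sign of $R$, and the refined estimate of \cite[Theorem 4.2]{V2} from its size. The latter depends on a growth exponent $\gamma$ of $e^{-tA^*}$. We obtain it as stated when $\gamma\le0$, which includes the conservative systems that motivate it, and when $\gamma\ge\om$. When $0<\gamma<\om$, a factor $e^{\gamma T}$ in it has to be replaced by $e^{2\gamma T}$, as a three-dimensional example shows.

\begin{rks}${}$
\begin{itemize}
\item
We keep from \cite{V1,V2} the idea of reducing the problem to a bounded perturbation of $-A^*$. The above formula is equivalent to the Riccati equation, and it appears in conjugated form in the proof of \cite[Theorem 4.2]{V2}. What we simplify is the way to reach it and to use it. For an infinite horizon, see Urquiza \cite{Urquiza}.
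\item
The ingredients have precedents. Gramians are integrated over the horizon in \cite{MWY} to design a different feedback, whose analysis still goes through $\Do((A^*)^2)$. General nonincreasing weights are used in \cite{KS} and \cite{Nguyen}. Translating the interval of integration is the usual way to derive the Lyapunov equation of an infinite-horizon Gramian \cite[Section 5.1]{TW}. The norm defined by the Gramian is the one in which \cite{K97} measures the decay, and normalizing a Gramian to the identity is classical in finite dimension \cite{Moore}.
\end{itemize}
\end{rks}

\section{Hypotheses and notations}\label{Hyp}

Let $H\neq\{0\}$ and $U$ be Hilbert spaces, identified with their biduals, and let $J:U'\to U$ be the Riesz isomorphism. In the complex case, duals are understood as antiduals, and all pairings are linear in the first variable and antilinear in the second. The space $\Do(A^*)\subset H'$ carries the graph norm, so that $H\subset\Do(A^*)'$. The hypotheses are those of \cite{K97,V2}.
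\begin{itemize}
\item[\bf(H1)] $A$ generates a strongly continuous group on $H$.
\item[\bf(H2)] $B\in\Cont(U,\Do(A^*)')$; equivalently, $B^*\in\Cont(\Do(A^*),U')$.
\item[\bf(H3)] For each $\tau>0$ there is $c_1(\tau)>0$ such that
\begin{equation*}
\int_0^\tau\|B^*e^{-sA^*}x\|_{U'}^2\ud s\le c_1(\tau)\|x\|_{H'}^2,\qquad x\in\Do(A^*).
\end{equation*}
\item[\bf(H4)] There are $T_0>0$ and $c_2>0$ such that
\begin{equation*}
\int_0^{T_0}\|B^*e^{-sA^*}x\|_{U'}^2\ud s\ge c_2\|x\|_{H'}^2,\qquad x\in\Do(A^*).
\end{equation*}
\end{itemize}
The formula $\la\wA z,y\ra:=\la z,A^*y\ra_{H,H'}$ extends $A$ to an operator $\wA\in\Cont(H,\Do(A^*)')$.

Fix $\om>0$ and $T\ge T_0$, and put $\Tom:=T+1/(2\om)$. Komornik's weight and Gramian are
\begin{equation*}
e_\om(s):=
\begin{cases}
e^{-2\om s}, & 0\le s\le T,\\
2\om e^{-2\om T}(\Tom-s), & T\le s\le\Tom,
\end{cases}
\end{equation*}
\begin{equation}\label{gramian}
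\la\Lambda x,y\ra_{H,H'}=[x,y]:=\int_0^{\Tom}e_\om(s)\,(B^*e^{-sA^*}x,B^*e^{-sA^*}y)_{U'}\ud s .
\end{equation}
By (H3) the form $[\cdot,\cdot]$ extends continuously from $\Do(A^*)$ to $H'$, and by (H4)
\begin{equation}\label{coercive}
[x,x]\ge c_2e^{-2\om T_0}\|x\|_{H'}^2 .
\end{equation}
It is thus an equivalent scalar product on $H'$, and $\Lambda:H'\to H$ is its Riesz isomorphism. The feedback is $F:=-JB^*\Lambda^{-1}$. The closed-loop operator, whose values lie a priori in $\Do(A^*)'$, is
\begin{equation}\label{AU}
A_U:=\wA-BJB^*\Lambda^{-1},\qquad\Do(A_U):=\Lambda\Do(A^*).
\end{equation}

As one may do with any Riesz isomorphism, \emph{we identify $x\in H'$ with $\Lambda x\in H$ in the proofs}. There is then a single space, on which $\|x\|_{H'}$, $[x,x]^{1/2}$ and $\|x\|_H:=\|\Lambda x\|_H$ are equivalent norms, and the pairing between $H$ and $H'$ is $[\cdot,\cdot]$. Definition \eqref{AU} becomes $\Do(A_U)=\Do(A^*)$ and
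\begin{equation}\label{weak}
\la A_Ux,y\ra=[x,A^*y]-(B^*x,B^*y)_{U'},\qquad x,y\in\Do(A^*).
\end{equation}

Besides the basic properties of generators and of their adjoints, we use from semigroup theory only the bounded perturbation theorem (\cite[Chapter 3, Theorem 1.1]{Pazy} in both time directions, with \cite[Section 1.6]{Pazy}):
\begin{itemize}
\item[\bf(P)] \emph{Let $G$ generate a strongly continuous group on a Banach space, with $\|e^{tG}\|\le ce^{bt}$ for $t\ge0$, and let $P$ be a bounded operator. Then $G+P$, with domain $\Do(G)$, generates a strongly continuous group, and $\|e^{t(G+P)}\|\le ce^{(b+c\|P\|)t}$ for $t\ge0$.}
\end{itemize}

\section{On the well-posedness of the feedback system}\label{WP}

\subsection{Generation of a group}

\begin{thm}[Vest]\label{thmWP}
Assume \emph{(H1)--(H4)}. The operator $A_U$ defined by \eqref{AU} takes its values in $H$ and generates a strongly continuous group on $H$.
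\end{thm}

\begin{proof}
Put $S(t):=e^{-\om t}e^{-tA^*}$. For $x,y\in\Do(A^*)$, the function
\begin{equation*}
f(s):=(B^*S(s)x,B^*S(s)y)_{U'}
\end{equation*}
is continuous on $\R$ by (H2). The function $e^{2\om s}e_\om(s)$ equals $1$ on $[0,T]$ and vanishes at $\Tom$. On $[T,\Tom]$ its derivative is $-p$, where
\begin{equation*}
p(\tau):=4\om^2(\tau-T)e^{2\om(\tau-T)},
\end{equation*}
so $p$ is a bounded probability density on this interval. By (H3) and the Riesz theorem, there is a bounded operator $R$ such that
\begin{equation}\label{R}
[Rx,y]=\int_T^{\Tom}p(\tau)f(\tau)\ud\tau .
\end{equation}

For every $t\in\R$ we have
\begin{equation}\label{window}
[S(t)x,S(t)y]=\int_T^{\Tom}p(\tau)\int_t^{t+\tau}f(s)\ud s\ud\tau .
\end{equation}
Indeed, for $t=0$ this is \eqref{gramian} after exchanging the integrals, and replacing $x,y$ by $S(t)x,S(t)y$ replaces $f(s)$ by $f(s+t)$. Since $f$ is continuous, we may differentiate \eqref{window} at $t=0$:
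\begin{equation*}
-[A^*x,y]-[x,A^*y]-2\om[x,y]=[Rx,y]-(B^*x,B^*y)_{U'} .
\end{equation*}
By \eqref{weak}, this says that
\begin{equation}\label{key}
A_U=-A^*-2\om I-R\qquad\text{on }\Do(A^*),
\end{equation}
and the theorem follows from (P).
\end{proof}

\begin{rks}${}$
\begin{itemize}
\item
Without the identification, \eqref{key} reads $A_U\Lambda=\Lambda(-A^*-2\om I-R)$.
\item
Formula \eqref{window} explains the role of the weight. Slemrod's Gramian with horizon $\tau$ is $\int_0^\tau f$. It produces the endpoint term $f(\tau)$, which is not a bounded form on $H'$ when $B$ is unbounded. Komornik's Gramian is an average of Slemrod's, and the averaged endpoint term \eqref{R} is bounded by (H3).
\end{itemize}
\end{rks}

\subsection{The domain of the generator}

Part (b) below is \cite[Proposition 3.2]{V2}, and part (c) contains the example that follows it there.

\begin{prop}\label{domain}
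Assume \emph{(H1)--(H4)} and let $x\in\Do(A^*)$.
\begin{itemize}
\item[(a)] $\Lambda x\in\Do(A)$ if and only if $BJB^*x\in H$.
\item[(b)] If $B\in\Cont(U,H)$, then $\Do(A_U)=\Do(A)$.
\item[(c)] If $\ker B^*$ is dense in $H'$, then $\Lambda x\in\Do(A)$ if and only if $B^*x=0$. In this case $\Do(A_U)\not\subset\Do(A)$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Since $A^{**}=A$, a vector $z\in H$ belongs to $\Do(A)$ exactly when $\wA z\in H$. By Theorem \ref{thmWP}, $\wA\Lambda x-BJB^*x$ always belongs to $H$.

(b) By (a), $A_U$ is a restriction of the operator $A+BF$ with domain $\Do(A)$, which is a generator by (P). For large $\lambda$, the operator $\lambda I-A_U$ is onto and its extension $\lambda I-A-BF$ is one-to-one. Hence their domains are equal.

(c) The functional $BJB^*x$ maps $y$ to $(B^*x,B^*y)_{U'}$, so it vanishes on $\ker B^*$. If it belongs to $H$, it is zero by density, and $y=x$ gives $B^*x=0$. The converse is clear from (a). Finally, $B^*\ne0$ by (H4).
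\end{proof}

\begin{ex}
For the wave equation in a smooth bounded domain $\Omega$ with a Dirichlet control on the whole boundary, (H1)--(H4) hold with $H'=H_0^1(\Omega)\times L^2(\Omega)$ and $B^*(\xi_0,\xi_1)=\partial_\nu\xi_0$ (see \cite{K97}). The kernel of $B^*$ contains the dense subspace $C_c^\infty(\Omega)\times C_c^\infty(\Omega)$. Therefore, for every $(\xi_0,\xi_1)\in\Do(A^*)$,
\begin{equation*}
\Lambda(\xi_0,\xi_1)\in\Do(A)\iff\partial_\nu\xi_0=0 .
\end{equation*}
This was obtained in \cite{V2} for data in $\Do((A^*)^2)$.
\end{ex}

\section{On the rates of decay}\label{Decay}

We write $\kappa:=\|\Lambda\|\,\|\Lambda^{-1}\|\ge1$, the operator norms being taken with respect to the original norms of $H$ and $H'$.

\begin{prop}[Komornik]\label{rateomega}
Assume \emph{(H1)--(H4)}. Then
\begin{equation*}
\|e^{tA_U}\|_{\Cont(H)}\le\sqrt\kappa\,e^{-\om t},\qquad t\ge0 .
\end{equation*}
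\end{prop}

\begin{proof}
For $x\in\Do(A^*)$, formulas \eqref{weak} and \eqref{key} give two expressions of $[A_Ux,x]$. When we add their real parts, the terms containing $A^*$ cancel:
\begin{equation*}
2\re[A_Ux,x]=-2\om[x,x]-[Rx,x]-\|B^*x\|_{U'}^2\le-2\om[x,x],
\end{equation*}
because $[Rx,x]\ge0$ by \eqref{R}. Hence $e^{2\om t}[e^{tA_U}x,e^{tA_U}x]$ is nonincreasing in $t$, for $x\in\Do(A_U)$ and then for all $x$ by density. It remains to note that
\begin{equation*}
\|\Lambda\|^{-1}\|x\|_H^2\le[x,x]\le\|\Lambda^{-1}\|\,\|x\|_H^2 .
\end{equation*}
The first inequality comes from $|[x,y]|^2\le[x,x]\,\|\Lambda\|\,\|y\|_{H'}^2$, and the second from $[x,x]\le\|x\|_H\|x\|_{H'}$.
\end{proof}

We now let $T$ vary; the operators $\Lambda$, $R$, $A_U$ and the number $\kappa$ depend on it. Choose $c\ge1$ and $\gamma\in\R$ with
\begin{equation}\label{growth}
\|e^{-tA^*}\|_{\Cont(H')}\le ce^{\gamma t},\qquad t\ge0,
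\end{equation}
and set
\begin{equation*}
\varphi_k(T):=\exp\big(k\gamma T-2\om(T-T_0)\big),\qquad k=1,2 .
\end{equation*}

\begin{thm}\label{betterrate}
Assume \emph{(H1)--(H4)} and \eqref{growth}, and let $\alpha:=2\om c^3c_1(\frac1{2\om})/c_2$, which does not depend on $T$. For every $T\ge T_0$, the estimate
\begin{equation}\label{better}
\|e^{tA_U}\|_{\Cont(H)}\le c\kappa\exp\big((-2\om+\gamma+\alpha\varphi_k(T))t\big),\qquad t\ge0,
\end{equation}
holds with $k=2$. If $\gamma\le0$ or $\gamma\ge\om$, it also holds with $k=1$.
\end{thm}

\begin{proof}
On $[T,\Tom]$ we have $0\le p(\tau)e^{-2\om\tau}\le2\om e^{-2\om T}$. We use the Cauchy--Schwarz inequality in \eqref{R}, then (H3) for the data $e^{-TA^*}x$ and $e^{-TA^*}y$, and obtain
\begin{equation*}
|[Rx,y]|\le2\om e^{-2\om T}c_1\big(\tfrac1{2\om}\big)\,c^2e^{2\gamma T}\|x\|_{H'}\|y\|_{H'} .
\end{equation*}
This extends to all $x,y\in H'$. Taking $y=Rx$ and using \eqref{coercive}, we find that $c\|R\|_{\Cont(H')}\le\alpha\varphi_2(T)$. By \eqref{key} and (P) with $G=-A^*-2\om I$,
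\begin{equation*}
\|e^{tA_U}x\|_{H'}\le c\exp\big((-2\om+\gamma+\alpha\varphi_2(T))t\big)\|x\|_{H'},\qquad t\ge0 .
\end{equation*}
Passing to the norm of $H$ costs the factor $\kappa$, which proves the case $k=2$.

If $\gamma\le0$, then $\varphi_2\le\varphi_1$. If $\gamma\ge\om$, then $-\om\le-2\om+\gamma$, and the case $k=1$ follows from Proposition \ref{rateomega} since $\sqrt\kappa\le c\kappa$.
\end{proof}

\begin{rk}
In \cite[Theorem 4.2]{V2}, estimate \eqref{better} is stated with $k=1$ for every $\gamma$, with some $\alpha$ independent of $T$. The proof given there counts the factor $ce^{\gamma T}$ once when (H3) is moved to the interval $(T,\Tom)$, whereas (H3) is quadratic. This is harmless for conservative systems, whose guaranteed rate does tend to $2\om$ as $T\to\infty$. The next result, on which none of the preceding proofs depends, shows that Theorem \ref{betterrate} covers all the values of $\gamma$ for which the statement with $k=1$ holds in general.
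\end{rk}

\begin{prop}\label{sharp}
Let $0\le\gamma<\om$ and $T_0>0$. There are a three-dimensional complex system satisfying \emph{(H1)--(H4)} and \eqref{growth} with $c=1$, a number $\beta>0$, and arbitrarily large values of $T$ for which $A_U$ has an eigenvalue $\lambda$ with
\begin{equation}\label{lower}
\re\lambda\ge-2\om+\gamma+\beta\varphi_2(T).
\end{equation}
Consequently, if $0<\gamma<\om$, no constant $\alpha$ makes \eqref{better} true with $k=1$ for all $T\ge T_0$.
\end{prop}

\begin{proof}
Take $H'=\C^3$, with coordinates indexed by $0,1,2$, and $U'=\C$. For some $\mu>0$ to be chosen, let
\begin{equation*}
-A^*=\diag(\gamma,\gamma+i\mu,\gamma+2i\mu),\qquad B^*x=x_0+x_1+x_2 .
\end{equation*}
Hypothesis (H4) holds because distinct exponentials are linearly independent, and the other assumptions are clear. Put $a:=2(\om-\gamma)>0$ and $z_j:=a+ij\mu$, so that
\begin{equation*}
f(s)=\sum_{j,l}e^{-(z_j-il\mu)s}\,x_l\,\overline{y_j}.
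\end{equation*}

We let $T\to\infty$ along the values for which $e^{-i\mu T}=\zeta:=e^{-i\pi/3}$. The matrix of the form $[x,y]$ tends to the matrix $\Gamma$ with entries $\Gamma_{jl}=1/(z_j-il\mu)$, which is invertible by \eqref{coercive}. By \eqref{R}, the matrix of the form $[Rx,y]$ is $e^{-aT}N$, where
\begin{equation*}
N_{jl}=\zeta^{j-l}\int_0^{1/(2\om)}\rho(\sigma)e^{-i(j-l)\mu\sigma}\ud\sigma,\qquad\rho(\sigma):=4\om^2\sigma e^{2\gamma\sigma}.
\end{equation*}
Thus $e^{aT}R\to M:=\Gamma^{-1}N$. The diagonal matrix $-A^*-2\om I$ has the simple eigenvalue $\gamma-2\om$. By \eqref{key} and the implicit function theorem applied to the characteristic polynomial, $A_U$ has an eigenvalue
\begin{equation*}
\lambda=\gamma-2\om-R_{00}+O(\|R\|^2)=\gamma-2\om-e^{-aT}\big(M_{00}+o(1)\big).
\end{equation*}
Since $\varphi_2(T)=e^{2\om T_0}e^{-aT}$, inequality \eqref{lower} follows if $\mu$ can be chosen so that $\re M_{00}<0$.

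The first row $(q_0,q_1,q_2)$ of $\Gamma^{-1}$ is characterized by the condition that $\sum_jq_j/(z_j-z)$ takes the values $1,0,0$ at $z=0,i\mu,2i\mu$. It is therefore given by the partial fraction decomposition
\begin{equation*}
\sum_j\frac{q_j}{z_j-z}=-\frac{z_0z_1z_2}{2\mu^2}\,\frac{(z-i\mu)(z-2i\mu)}{(z_0-z)(z_1-z)(z_2-z)} .
\end{equation*}
The products $\prod_{l\ne j}(z_l-z_j)$ are equal to $-2\mu^2$, $\mu^2$, $-2\mu^2$ for $j=0,1,2$. As $\mu\to0$, we get $\mu^4(q_0,q_1,q_2)\to\frac{a^5}{4}(1,-2,1)$, whence
\begin{equation*}
\mu^4M_{00}=\mu^4\sum_jq_jN_{j0}\longrightarrow\frac{a^5}{4}(1-\zeta)^2\int_0^{1/(2\om)}\rho(\sigma)\ud\sigma .
\end{equation*}
The number $(1-\zeta)^2=e^{2i\pi/3}$ has a negative real part, so any sufficiently small $\mu$ is suitable.

Finally, $\|e^{tA_U}\|\ge e^{t\re\lambda}$. Letting $t\to\infty$ in \eqref{better} with $k=1$ would give $\beta e^{\gamma T}\le\alpha$ for arbitrarily large $T$, which is impossible when $\gamma>0$.
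\end{proof}

\begin{rks}${}$
\begin{itemize}
\item
Regarding $\C^3$ as $\R^6$ and $\C$ as $\R^2$ gives a real example.
\item
The case $\gamma=0$ shows that the decay rate of a conservative system may be smaller than $2\om$ for arbitrarily large $T$, and that the order $e^{-2\om T}$ of the loss in \eqref{better} cannot be improved in general.
\end{itemize}
\end{rks}

\end{document}
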